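\documentclass[11pt]{article}
\usepackage[cm]{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}
\newcommand{\ReadKV}{\textsc{ReadKV}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\title{Count the Answers: A Short Proof of the Read Separation for KV Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A reader of a quantized KV cache can be more accurate when the query decides
which bits it fetches. Bhandari, Gretta, Balasubramanian, and Kasiviswanathan
proved this for their method \ReadKV{}, both for key scores and for attention
outputs, against all randomized query-independent readers. Their argument
uses Bayes estimation, mutual information, and an entropy--MMSE inequality.

We give a shorter proof whose only analytic tools are Jensen's inequality
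and the Gaussian integral. A query-independent reader with $r$ probes has at
most $2^r$ ways to answer a list of queries, so its error is bounded below in
terms of the volume of the set of correct answer lists. That set is a cube
for key scores and a product of parallelograms for attention. The first
volume gives exactly the original bound. The second improves the original
factor $\tanh^2(5)$ to $\tanh(5)$.
\end{abstract}

\section{Introduction}

A language model writes each entry of its key--value (KV) cache once and
consults it at many later decoding steps. It can therefore store more bits
than any single query fetches. \citet{readkv} exploit this in \ReadKV{},
which lets the query choose how deeply each stored scalar is read. Their main
theoretical result is a separation: on explicit input families, \ReadKV{} has
smaller worst-case error than any protocol that reads equally many bits
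without looking at the query. Their Theorem~1 establishes this for key
scores, and their Theorem~2 for attention outputs.

The substance of the separation is the lower bound on the competitor, whose
encoder and decoder are arbitrary. The original proof places a prior on
inputs and queries, replaces the decoder by a posterior mean, and relates its
risk to the error in reconstructing the input. It then bounds that error
using mutual information, conditional differential entropy, the
maximum-entropy property of the Gaussian, the determinant--trace inequality,
and Jensen's inequality. For attention it also diagonalizes a quadratic form.

We work with the answers and never reconstruct the input. Collect the correct
answers to a fixed list of queries in a vector $z\in\R^n$. Given its coins, a
query-independent protocol must reply with one of $2^r$ points $P_\tau$. If
its mean-squared error per coordinate is at most $\delta$, Jensen's
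inequality gives
\[
 e^{-n/2}\leq\sum_{\tau\in\{0,1\}^r}\E\,e^{-\|z-P_\tau\|_2^2/(2\delta)}.
\]
Integrating over $z$ shows that the correct answer vectors fill a volume of
at most $2^r(2\pi e\delta)^{n/2}$. Each lower bound is this inequality solved
for $\delta$.

The integral is a known device in lossy source coding
\citep{campbell,merhav}. Treating coordinate answers as one vector appears in
the companion paper of \citet{companion}. Section~\ref{sec:related} describes
both debts. Our contributions are the following.
\begin{itemize}
\item We prove both forms of the separation
 (Theorems~\ref{thm:key} and~\ref{thm:attention}) from one volume bound. The
 proof covers the same protocols and dimensions as the original, loses no
 constant, and involves no prior, conditional expectation, or entropy.
\item We derive the scalar accuracy $\epsilon_8<0.0097$ from the definition of
 the code. This number enters only the decimal constants, and was originally
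 obtained by enumerating 256 stored cells.
\item For completeness, we include a compact proof of the remaining theorem
 of \citet{readkv}, on allocation and attention error
 (Theorem~\ref{thm:certificate}). The separation does not depend on it.
\end{itemize}

\section{Partial-Read Model}
\label{sec:model}

We use the model of \citet{readkv}, a bit-probe model in the sense of
\citet{yao}. An \emph{encoder} sees an input and writes a finite binary
record. A query then arrives, a \emph{reader} probes at most $r$ bits of the
record, and a \emph{decoder} computes an answer from the query and the probed
addresses and bits. All three may use shared and private coins, which are
independent of the input and the query. The encoder's private coins affect
the others only through the record. All maps are measurable, and every
expectation below is over the coins alone.

A reader is \emph{query-independent branching} if each address, and the
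decision to stop, depends only on its coins and the bits returned so far. The
accompanying decoder may still use the query in any way. A
$\mathsf{staged}(J)$ reader probes in at most $J$ batches, choosing each batch
from the query and the results of earlier batches.

\section{Query-Adaptive Cache Design}
\label{sec:design}

This section recalls the parts of \ReadKV{} that the statements require.

\subsection{Progressive Scalar Code}
\label{sec:code}

Keys and values are transformed by fixed orthogonal matrices. Each scalar is
then standardized by a public mean and scale and stored as a path of length
$W$ in a binary tree of intervals. The first $t$ bits of the path of $u$ give
a reconstruction $Q_t(u)$, with $Q_0=0$. A public curve $D(t)$ predicts the
distortion at depth $t$. Write
\[
 \Delta_t=D(t-1)-D(t),\qquad \epsilon_t=\sup_{|u|\leq1}|u-Q_t(u)|.
\]

The \emph{deployed code} is the depth-eight Gaussian Lloyd tree \citep{lloyd},
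stored in single precision. Its first bit is the sign, reconstructed as
$\pm c_1$. Its allocator is supplied with the curve
\[
 D(0),\ldots,D(8)\approx
 1,\ .3634,\ .1175,\ .03484,\ .009796,\ .002663,\ .000708,\ .000185,\ .00004795,
\]
so $10^{-4}<\Delta_t<1$ for all $t$. Appendix~\ref{app:codec} defines the tree
and proves $\epsilon_8<0.0097$, with room for rounding.

\subsection{Prefix Allocation and Two-Stage Reading}

Given weights $a_i\geq0$ and an integer budget $B$, the \emph{allocator}
starts from depths $t_i=0$. At each step it increments, among the items with
$t_i<W$, one whose gain $a_i\Delta_{t_i+1}$ is largest. It halts after $B$
steps, or earlier if no positive gain is available.

Consider a layer with $T$ tokens and head dimension $d_h$, in which query head
$h$ uses KV head $g(h)$. Let $q_h$ be the transformed query and
$\sigma_{g,c}$ the scale of key channel $c$ in head $g$. \ReadKV{} calls the
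allocator twice, with budgets $B_K,B_V$ and weights
\[
 a^K_{g,c}=\sum_{h:g(h)=g}(q_{h,c}\sigma_{g,c})^2,
 \qquad
 a^V_{g,j}=s_g\sum_{h:g(h)=g}\widehat\alpha_{h,j}^{\,2}.
\]
The first call gives each key channel a depth, common to all tokens. Softmax
of the reconstructed logits $q_h^\top\widehat k_{g(h),j}/\sqrt{d_h}$ gives
$\widehat\alpha_h$. The second call gives each value token a depth, common to
all channels; here $s_g\geq0$ is a public scale. The output is the
$\widehat\alpha_h$-weighted sum of the reconstructed values, transformed back.

\section{Performance Guarantees for Partial Reads}
\label{sec:guarantees}

We state the three theorems of \citet{readkv} under their original numbers.
The constructions are theirs. Complete proofs are in
Appendix~\ref{app:proofs}.

\subsection{Key-Score Separation}

For an orthogonal $U\in\R^{d\times d}$ and an integer $1\leq k\leq d$, let
\[
 \mathcal X_U=\{U^\top z/\sqrt d:z\in[-1,1]^d\},\qquad
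 \mathcal Y_{U,k}=\{U^\top q:\|q\|_2\leq1,\ \|q\|_0\leq k\}.
\]
The input is $x=U^\top z/\sqrt d$, the query is $y=U^\top q$, and the correct
answer is $x^\top y$. Take any depth-$L$ code with
$\Delta_1,\ldots,\Delta_L>0$. \ReadKV{} stores the path of each $z_i$, runs the
allocator with weights $q_i^2/d$ and budget $Lk$, and returns
$\widehat s_{\ReadKV}=d^{-1/2}\sum_iq_iQ_{t_i}(z_i)$.

\begin{theorem}[Key-Score Separation]
\label{thm:key}
Let $L,r,w$ be positive integers with $Ld\leq w$ and $Lk\leq r$. This
protocol fits in a $w$-bit record, makes at most $Lk$ probes in one batch, and
satisfies
\[
 \sup_{x\in\mathcal X_U,\,y\in\mathcal Y_{U,k}}
 (x^\top y-\widehat s_{\ReadKV})^2\leq\frac{k\epsilon_L^2}{d}.
\]
Let $\Pi$ be any randomized protocol, with a record of any finite length,
whose reader is query-independent branching and makes at most $r$ probes. Then
\[
 \sup_{x\in\mathcal X_U,\,y\in\mathcal Y_{U,k}}
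 \E(x^\top y-\widehat s_\Pi)^2\geq\frac{2^{\,1-2r/d}}{\pi e\,d}.
\]
In particular, the separation is strict if
$k\epsilon_L^2<2^{\,1-2r/d}/(\pi e)$.
\end{theorem}

The upper bound is Cauchy--Schwarz. For the lower bound we list the $d$
coordinate queries, whose correct answers fill a cube of side $2/\sqrt d$.

\subsection{Two-Stage Attention Separation}

Fix $m\geq1$. The input is a sign $b$ and two values $v_1,v_2\in[-1,1]^m$,
with keys $k_1=bc_1e_1$ and $k_2=-bc_1e_1$ in $\R^m$. The query is
$\eta(5\sqrt m/c_1)e_1$, where the sign $\eta$ is revealed after encoding. The
logits are $\pm5\eta b$, so the correct output is
\[
 o=pv_{j_\star}+\rho v_{3-j_\star},\qquad
 p=\frac1{1+e^{-10}},\qquad \rho=1-p,
\]
with $j_\star=1$ if $\eta b=1$ and $j_\star=2$ otherwise. Run \ReadKV{} with the
deployed code, identity transforms, zero means, unit scales, and budgets
$B_K=1$ and $B_V=8$.

\begin{theorem}[Two-Stage Attention Separation]
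\label{thm:attention}
For every $m\geq1$, this is a $\mathsf{staged}(2)$ protocol that stores $32m$
bits, reads $r=8m+2$ bits, and satisfies
\[
 \sup_{b,v_1,v_2,\eta}\frac1m\|o-\widehat o_{\ReadKV}\|_2^2
 \leq(p\epsilon_8+\rho)^2<9.50\times10^{-5}.
\]
Let $\Pi$ be any randomized protocol, with a record of any finite length,
whose reader is query-independent branching and makes at most $r$ probes. Then
\[
 \sup_{b,v_1,v_2,\eta}\frac1m\E\|o-\widehat o_\Pi\|_2^2
 \geq\frac{\tanh(5)}{\pi e}\,2^{-7-2/m}
 >\frac{\tanh^2(5)}{\pi e}\,2^{-7-2/m}>2.285\times10^{-4}.
\]
The ratio of the lower bound to the upper bound exceeds $2.40$ for all $m$,
and $9.52$ for $m=128$.
\end{theorem}

Here we list the two query signs. Their correct answers fill a product of $m$
parallelograms, each of area $4\tanh(5)$. The original bound is the one with
$\tanh^2(5)$. The gain, which is numerically tiny, comes from using a
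determinant where the original proof uses a smallest eigenvalue.

\subsection{Allocation and Attention-Error Guarantee}

Fix any cache and query, and work in transformed coordinates, which preserve
logits and output norms. Define
\[
 S_{K,h}=\frac T{d_h}\sum_c(q_{h,c}\sigma_{g(h),c})^2D(t^K_{g(h),c}),
 \qquad
 S_{V,h}=s_{g(h)}\sum_j\widehat\alpha_{h,j}^{\,2}D(t^V_{g(h),j}),
\]
and put $S_K=\sum_hS_{K,h}$ and $S_V=\sum_hS_{V,h}$. Let $S_K^\star,S_V^\star$
be their minima over depths in $\{0,\ldots,W\}$ with totals at most $B_K,B_V$,
respectively. In $S_V^\star$, the attention $\widehat\alpha$ is held at the
value produced by \ReadKV{}.

In KV head $g(h)$, let $V_{g(h)}$ be the $T\times d_h$ value matrix. Let
$\xi_c\in\R^T$ be the \ReadKV{} residual of key channel $c$, and
$\zeta_j\in\R^{d_h}$ that of value token $j$ (exact minus reconstructed).
Define $\kappa_{K,h}$ as the top eigenvalue of the Gram matrix of the nonzero
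$\xi_c$ scaled to unit length, or $1$ if there are none. Define $\kappa_{V,h}$
likewise from the $\zeta_j$. At the \ReadKV{} depths, and with $0/0=0$, set
\[
 \gamma_{K,h}=\frac{\sum_cq_{h,c}^2\|\xi_c\|_2^2}{d_hS_{K,h}},\qquad
 \gamma_{V,h}=\frac{\sum_j\widehat\alpha_{h,j}^{\,2}\|\zeta_j\|_2^2}{S_{V,h}}.
\]

\begin{theorem}[Allocation and Attention-Error Certificate]
\label{thm:certificate}
Suppose $D\geq0$ and $\Delta_1\geq\cdots\geq\Delta_W\geq0$. Then \ReadKV{}
attains $S_K^\star$ and $S_V^\star$. If the factors $\gamma$ are finite, then
for any centers $c_h\in\R^{d_h}$ the exact and reconstructed outputs satisfy
\[
 \sum_h\|o_h-\widehat o_h\|_2^2
 \leq\overline\beta_KS_K^\star+\overline\beta_VS_V^\star,
\]
where
$\overline\beta_K=\max_h\frac12\|V_{g(h)}-\mathbf1_Tc_h^\top\|_{2\to2}^2
\kappa_{K,h}\gamma_{K,h}$ and
$\overline\beta_V=\max_h2\kappa_{V,h}\gamma_{V,h}$.
\end{theorem}

One threshold on the gains certifies optimality, in place of the original
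exchange argument and induction. The error bound follows the decomposition of
\citet{readkv}, which we only condense.

\section{Related Work}
\label{sec:related}

The model, the constructions, and the theorems are due to \citet{readkv},
apart from the factor $\tanh(5)$. They also count the $2^r$ transcripts of a
query-independent reader, and our two upper bounds are their calculations.
The companion paper of \citet{companion} treats the full unit ball. Its
Theorem~4.1 identifies a query-independent reader with an $r$-bit message. Its
Section~4.2 assembles the coordinate answers into a reconstruction of the
input and applies a reconstruction lower bound. We use the same assembly,
allow any list of queries, and measure the answer set itself. This lets one
statement cover attention as well.

Our volume bound is a worst-case form of the Shannon lower bound
\citep{shannon}, and we do not claim it as a new inequality. Exponential
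integrals are used to obtain such bounds by \citet{campbell} and
\citet{kostina}. The closest argument is that of
\citet[Lemma~4 and Equation~(18)]{merhav}, who combines a Kraft-type integral
with Jensen's inequality under the source density and then optimizes a
parameter. We apply Jensen's inequality to the coins at one fixed input, so
no source density is needed. A different classical route compares
quantization cells with balls \citep[Lemmas~2.8--2.9]{graf}. Reaching the
constant $2\pi e$ that way requires a rearrangement argument and an estimate of
the volume of the ball in every dimension.

The threshold proof for allocation is the multiplier method of
\citet{everett}; see also \citet{fox}. The Lipschitz constant $1/2$ of softmax
is studied by \citet{nair}. We prove each of these facts in the form in which
we use it.

\section{Discussion}

Query independence enters the proof at one point: all queries on the list see
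the same transcript. A query-dependent reader can obtain a different
transcript for each query, and so has far more than $2^r$ answer lists. For
any other input family, the same argument reduces a query-independent lower
bound to a volume computation.

The argument says nothing about query-dependent readers, and it does not give
the sharp unit-ball constant of \citet{companion}. The stored centroid table
of \citet{readkv} is not printed in full in their paper. Our derivation of
$\epsilon_8<0.0097$ therefore starts from their definition of the tree and
covers every table within $10^{-5}$ of it, a tolerance much wider than
single-precision rounding.

\section*{AI Use Statement}
This paper was written by an AI system. The decimal evaluations were carried
out from series expansions and standard normal values, without running code.

\begin{thebibliography}{99}

\bibitem[Balasubramanian et~al.(2026)]{companion}
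K.~Balasubramanian, S.~Bhandari, and S.~P. Kasiviswanathan.
Query-dependent reading for quantized inner-product estimation: A minimax
separation. arXiv:2610.24890, 2026.

\bibitem[Bhandari et~al.(2026)]{readkv}
S.~Bhandari, L.~Gretta, K.~Balasubramanian, and S.~Kasiviswanathan.
Read what matters: Query-adaptive quantization for KV caches.
arXiv:2610.11245, 2026.

\bibitem[Campbell(1973)]{campbell}
L.~L. Campbell. Kraft inequality for decoding with respect to a fidelity
criterion. \emph{IEEE Transactions on Information Theory}, 19(1):68--73, 1973.

\bibitem[Everett(1963)]{everett}
H.~Everett III. Generalized Lagrange multiplier method for solving problems of
optimum allocation of resources. \emph{Operations Research}, 11(3):399--417,
1963.

\bibitem[Fox(1966)]{fox}
B.~Fox. Discrete optimization via marginal analysis.
\emph{Management Science}, 13(3):210--216, 1966.

\bibitem[Graf and Luschgy(2000)]{graf}
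S.~Graf and H.~Luschgy. \emph{Foundations of Quantization for Probability
Distributions}. Lecture Notes in Mathematics 1730. Springer, 2000.

\bibitem[Kostina(2015)]{kostina}
V.~Kostina. Data compression with low distortion and finite blocklength.
arXiv:1510.02190, 2015.

\bibitem[Lloyd(1982)]{lloyd}
S.~P. Lloyd. Least squares quantization in PCM.
\emph{IEEE Transactions on Information Theory}, 28(2):129--137, 1982.

\bibitem[Merhav(2025)]{merhav}
N.~Merhav. Refinements and generalizations of the Shannon lower bound via
extensions of the Kraft inequality. arXiv:2512.11322, 2025.

\bibitem[Nair(2025)]{nair}
P.~Nair. Softmax is $1/2$-Lipschitz: A tight bound across all $\ell_p$ norms.
Preprint, 2025.

\bibitem[Shannon(1959)]{shannon}
C.~E. Shannon. Coding theorems for a discrete source with a fidelity
criterion. \emph{IRE National Convention Record}, part~4, 142--163, 1959.

\bibitem[Yao(1981)]{yao}
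A.~C. Yao. Should tables be sorted? \emph{Journal of the ACM}, 28(3):615--628,
1981.

\end{thebibliography}

\appendix

\section*{Appendix Organization}
Appendix~\ref{app:separation} proves the separation in both forms.
Appendix~\ref{app:certificate} proves the certificate.
Appendix~\ref{app:codec} supplies the decimal value of $\epsilon_8$.

\section{Proofs of the Performance Guarantees}
\label{app:proofs}

\subsection{Finite-Dimensional Separations}
\label{app:separation}

Fix a protocol and a finite list of queries. For an input $x$, let
$f(x)\in\R^n$ be the concatenation of the correct answers. Let $\widehat f(x)$
be the concatenation of the protocol's answers, all computed with the same
coins.

\begin{lemma}[Answer-Volume Bound]
\label{lem:volume}
Suppose the reader is query-independent branching with at most $r$ probes.
If $\delta>0$ and $\E\|f(x)-\widehat f(x)\|_2^2\leq n\delta$ for all $x$, then
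every measurable subset $A$ of the range of $f$ satisfies
\[
 \vol(A)\leq2^r(2\pi e\delta)^{n/2}.
\]
\end{lemma}

\begin{proof}
For $\tau\in\{0,1\}^r$, feed the bits of $\tau$ to the reader as its probe
results until it stops. Let $P_\tau\in\R^n$ list the decoder's resulting
answers, taken to be zero where undefined. The point $P_\tau$ depends on the
coins but not on the input. In a real execution every query produces the same
probe results, so $\widehat f(x)$ is one of the $P_\tau$. For $z=f(x)\in A$,
Jensen's inequality gives
\[
 e^{-n/2}\leq\E\,e^{-\|z-\widehat f(x)\|_2^2/(2\delta)}
 \leq\sum_\tau\E\,e^{-\|z-P_\tau\|_2^2/(2\delta)}.
\]
Integrate the two ends over $z\in A$. Each of the $2^r$ summands has integral
$(2\pi\delta)^{n/2}$ over all of $\R^n$, so
$e^{-n/2}\vol(A)\leq2^r(2\pi\delta)^{n/2}$.
\end{proof}

In the next two proofs, $\delta$ is any real number larger than the supremum
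to be bounded below. If that supremum is infinite, the lower bound is trivial.

\begin{proof}[Proof of Theorem~\ref{thm:key}]
List the queries $U^\top e_1,\ldots,U^\top e_d\in\mathcal Y_{U,k}$. Then
$f(x)=Ux$ ranges over a cube of side $2/\sqrt d$. Lemma~\ref{lem:volume} with
$n=d$ gives
\[
 (4/d)^{d/2}\leq2^r(2\pi e\delta)^{d/2},
 \qquad\text{that is,}\qquad
 \delta\geq\frac{2^{\,1-2r/d}}{\pi e\,d}.
\]

\ReadKV{} stores $Ld\leq w$ bits. The refinements with positive gain are those
of the coordinates in $S=\operatorname{supp}(q)$. There are at most $Lk$ of
them, so the allocator selects exactly these, using only the query. By
Cauchy--Schwarz, the squared error is
\[
 \frac1d\Bigl(\sum_{i\in S}q_i\bigl(z_i-Q_L(z_i)\bigr)\Bigr)^2
 \leq\frac{k\epsilon_L^2}{d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attention}]
Fix $b=1$ and list both signs $\eta$, so that
$f=(pv_1+\rho v_2,\ \rho v_1+pv_2)$. In each of the $m$ coordinates this is a
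linear map on $[-1,1]^2$ with determinant $p^2-\rho^2=p-\rho=\tanh(5)$.
Lemma~\ref{lem:volume} with $n=2m$ and $r=8m+2$ gives
\[
 \bigl(4\tanh(5)\bigr)^m\leq2^r(2\pi e\delta)^m,
 \qquad\text{that is,}\qquad
 \delta\geq\frac{\tanh(5)}{\pi e}\,2^{-7-2/m}.
\]

\ReadKV{} stores $4m$ scalars at eight bits each. Only the first key channel
has positive weight, so the first batch reads its two sign bits. These recover
both keys, and hence the attention weights, exactly. Since
$p^2\Delta_t/(\rho^2\Delta_1)>e^{20}\cdot10^{-4}>1$ for every $t\leq8$, all
eight value refinements go to $v_{j_\star}$, at a cost of $8m$ bits. The output
$pQ_8(v_{j_\star})$ is within $p\epsilon_8+\rho$ of $o$ in every coordinate.

For the decimal constants, use $\epsilon_8<0.0097$, $\rho<4.55\times10^{-5}$,
$\tanh(5)=1-2\rho>0.9999$, and $\pi e<8.54$. They give
\[
 (p\epsilon_8+\rho)^2<9.50\times10^{-5},\qquad
 \frac{\tanh^2(5)}{\pi e}\,2^{-7-2/m}>2.2865\times10^{-4}\cdot2^{\,2-2/m}.
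\]
The ratio exceeds $2.4068\cdot2^{\,2-2/m}$. This is above $2.40$ for all
$m\geq1$, and above $2.4068\cdot3.956>9.52$ for $m=128$.
\end{proof}

\subsection{Stagewise Allocation and Attention Error}
\label{app:certificate}

\begin{proof}[Proof of Theorem~\ref{thm:certificate}]
Up to a positive factor, each objective is $\sum_ia_iD(t_i)$ with the weights
given to the allocator. Let $t$ be its output, and let $\lambda\geq0$ be the
largest gain still available when it halts, or zero if there is none. Gains
are nonincreasing within each item, so all unselected gains are at most
$\lambda$. All selected gains are at least $\lambda$, because a gain of at
least $\lambda$ was available at every step. Thus $t_i$ minimizes
$a_iD(s)+\lambda s$ over $s\in\{0,\ldots,W\}$. For any feasible $t'$,
\[
 \sum_ia_iD(t_i)-\sum_ia_iD(t_i')\leq\lambda\sum_i(t_i'-t_i)\leq0,
\]
since $\lambda>0$ only if $t$ exhausts the budget.

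Now fix a head and omit its index. Let $\ell,\widehat\ell$ be the exact and
reconstructed logits, and let $\alpha=\operatorname{softmax}(\ell)$. Both
attention vectors sum to one, so
\[
 o-\widehat o=(V-\mathbf1_Tc_h^\top)^\top(\alpha-\widehat\alpha)
 +\sum_j\widehat\alpha_j\zeta_j,
 \qquad
 \ell-\widehat\ell=d_h^{-1/2}\sum_cq_c\xi_c.
\]
The Rayleigh bound for a Gram matrix gives
$\|\sum_cq_c\xi_c\|_2^2\leq\kappa_K\sum_cq_c^2\|\xi_c\|_2^2$, and likewise for
the values. Hence
\[
 \|\ell-\widehat\ell\|_2^2\leq\kappa_K\gamma_KS_{K,h},\qquad
 \Bigl\|\sum_j\widehat\alpha_j\zeta_j\Bigr\|_2^2\leq\kappa_V\gamma_VS_{V,h}.
\]
The Jacobian of softmax, with or without a mask, is
$\operatorname{diag}(\nu)-\nu\nu^\top$ for a probability vector $\nu$. Its
quadratic form at $u$ is the variance of $u$ under $\nu$, which is at most
$(\max u-\min u)^2/4\leq\|u\|_2^2/2$. Therefore
$\|\alpha-\widehat\alpha\|_2\leq\|\ell-\widehat\ell\|_2/2$. Using
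$\|u+v\|_2^2\leq2\|u\|_2^2+2\|v\|_2^2$, we obtain
$\|o-\widehat o\|_2^2\leq\overline\beta_KS_{K,h}+\overline\beta_VS_{V,h}$.
Sum over $h$ and apply the first part.
\end{proof}

\section{Progressive Codec Accuracy}
\label{app:codec}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution
function. Put
\[
 \mu(a,b)=\frac{\varphi(a)-\varphi(b)}{\Phi(b)-\Phi(a)},\qquad
 F(a,s,b)=\mu(a,s)+\mu(s,b)-2s.
\]
The Gaussian Lloyd tree has root $\R$. It reconstructs a cell $[a,b]$ by the
conditional mean $\mu(a,b)$ and splits it at the solution $s$ of $F(a,s,b)=0$.

The function $F$ increases in $a$ and $b$, and strictly decreases in $s$. For
the last claim, note that $\mu(s,b)-s$ is the mean of the density proportional
to $e^{-su-u^2/2}$ on $[0,b-s]$. Raising $s$ tilts this density to the left
and truncates it on the right, so the mean falls. By reflection,
$s-\mu(a,s)$ rises. In particular, splits are unique and the tree is symmetric
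about zero.

\begin{lemma}[Depth-Eight Accuracy]
\label{lem:codec}
The Gaussian Lloyd tree has $\epsilon_8<0.00968$. Any table whose boundaries
and reconstruction values are within $10^{-5}$ of the exact ones has
$\epsilon_8<0.0097$.
\end{lemma}

\begin{proof}
Let $s_2$ be the split of $[0,\infty)$. For $t\geq3$, let $[s_2,s_t]$ be the
leftmost depth-$t$ cell inside $[s_2,\infty)$. The following table gives
bounds $l_t<s_t<u_t$.
\[
\begin{array}{c|rrrrrrr}
t&2&3&4&5&6&7&8\\\hline
l_t&0.98159&1.694&1.309&1.140&1.059&1.020&1.0007\\
10^6F\text{ at }l&7&100&300&200&700&40&30\\
u_t&0.9816&1.6942&1.3094&1.1404&1.0599&1.0205&1.0010\\
10^6F\text{ at }u&-1&-30&-40&-40&-20&-10&-10
\end{array}
\]
The evaluations at $l$, shown to one significant digit, are
$F(0,l_2,\infty)$, $F(l_2,l_3,\infty)$, and $F(l_2,l_t,l_{t-1})$ for $t\geq4$.
Those at $u$ are defined in the same way. Their signs and the monotonicity of
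$F$ prove the bounds in order of $t$. Thus $[s_2,1]$ lies in the single cell
$[s_2,s_8]$, whose mean is between $\mu(l_2,l_8)>0.991$ and
$\mu(u_2,u_8)<0.99127$. The error on $[s_2,1]$ is therefore below
$0.99127-0.98159=0.00968$.

The cells inside $[0,s_2]$ can be treated together. If
$[a,b]\subseteq[0,1]$ has length $\ell$, integration by parts gives
\[
 0\leq\frac{a+b}2-\mu(a,b)
 =\frac{\int_a^b\frac12(u-a)(b-u)\,u\varphi(u)\,du}{\int_a^b\varphi(u)\,du}
 \leq\frac{\ell^2}{12},
\]
because $u\varphi(u)\leq\varphi(1)\leq\varphi(u)$ on $[0,1]$. Let its left and
right children have lengths $x$ and $y$. Applying this estimate to both
children in $F=0$ gives $0\leq y-x\leq(x^2+y^2)/6\leq y^2/3$. Hence
$\ell\geq2y-y^2/3$, or equivalently $(1-y/3)^2\geq1-\ell/3$. After six splits
of $[0,s_2]$, every length $\ell$ thus satisfies $(1-\ell/3)^{64}\geq2/3$. It
follows that $\ell\leq\frac3{64}\ln\frac32<0.0191$, and the error on these
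cells is at most $\ell/2+\ell^2/12<0.0096$. Symmetry handles $[-1,0]$.

Finally, no boundary is within $10^{-5}$ of $\pm1$. The stated perturbation
therefore leaves the same cells meeting $[-1,1]$, and raises the error by at
most $2\times10^{-5}$.
\end{proof}

\end{document}
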